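\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\np}[1]{\|#1\|^2_{L_2(\Pi)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Link Prediction in Block Models with Arbitrary Missing Links:\\ the Fast Rate in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stochastic block model with $n$ nodes, a fixed number of communities and sparsity $\rho$, maximum likelihood predicts links with total squared error of order $\rho n$, whatever the probabilities with which pairs are observed. Known efficient methods either restrict these probabilities or guarantee only a slow rate, which can be as large as $n^{3/2}$. We give a polynomial-time estimator with error $O(\rho n^{1+\varepsilon})$, for every $\varepsilon>0$ and all unknown sampling probabilities, including deterministic patterns. The exponent is optimal. One snapshot of the network suffices when the connection probabilities take two values, as in the planted partition model. Two snapshots suffice for every block model, with no condition on the sizes or the separation of the communities. For networks with Gaussian or Poisson weights, one snapshot gives the exponent $1+\varepsilon$ for every block model. These results follow from a single oracle inequality, which also allows for outliers.
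\end{abstract}

\section{Introduction}

Network data are seldom complete, and the pairs of nodes that have been examined are seldom a uniform sample. Biologists test the interactions that they find plausible, surveys follow institutional boundaries, and crawlers explore around their starting points. The analyst usually does not know the resulting design. It is therefore desirable to predict links by a method that works for every design.

Suppose that the pair $(i,j)$ is observed with an unknown probability $\Pi_{ij}$, and that it is linked with probability $P_{ij}\le\rho$. Since some pairs may never be observed, the natural loss is
\[
\np{\widehat L-P}=\sum_{i<j}\Pi_{ij}(\widehat L_{ij}-P_{ij})^2 .
\]
For a stochastic block model with $k$ communities and uniform sampling, the minimax risk is of order $\rho(k^2+n\log k)$ \cite{GLMZ}. Gaucher and Klopp \cite{GK} showed that, when the connection probabilities are of the same order, maximum likelihood attains this \emph{fast rate} under general unknown sampling. Their estimator requires a search over all partitions of the nodes.

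Efficient methods fall into two groups. The first group restricts the design. Gaucher, Klopp and Robin \cite{GKR}, whose work is our starting point, analyse a convex estimator for low-rank networks with outliers. The leading term of their bound is $\rho kn$ times the ratio of the largest average sampling probability of a node to the smallest $\Pi_{ij}$. A similar ratio appears in noisy matrix completion \cite{Klopp}. Reweighting methods \cite{CG,WWMC} also require a lower bound on $\Pi$.

The second group makes no such restriction, and obtains a \emph{slow rate}. When the entries and the noise are of order one, max-norm estimators have error at most of order $(kn\sum_{i<j}\Pi_{ij})^{1/2}$ \cite{SS,FS,CZ}. This exceeds the fast rate by up to a factor $\sqrt n$. For noisy correlation clustering on an arbitrary graph, the algorithm of \cite{MMV} approximates the optimal cost within a factor $1+\delta$, plus $O_\delta(n\log^3n)$. At a constant noise level this cost is proportional to the number of observed pairs, so the fast rate does not follow.

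In this paper we obtain the fast rate in polynomial time, up to a factor $n^\varepsilon$, for every fixed $k$ and \emph{every} design. Theorem \ref{thm:main} is an oracle inequality whose essential requirement is that the data provide an unbiased estimate of $P_{ij}^2$. This holds for a single binary network if the connection probabilities take two values (Corollary \ref{cor:one}). It holds for all block models if the observed pairs are measured twice (Corollary \ref{cor:two}), or if the edges have Gaussian or Poisson weights (Corollary \ref{cor:weights}). To our knowledge, no polynomial-time method was known to improve on the slow rate for general designs, even in the planted partition model with three communities.

The idea is that squared residuals are non-negative, so they cannot cancel. We prove that a large error must then show itself in one of two ways. Either the residuals have a large singular value, or the squared residuals correlate with a simple test built from the eigenvectors of the \emph{graph of observed pairs}. Several tools are borrowed. We decompose this graph in the manner of Arora, Barak and Steurer \cite{ABS}. We screen its vertices with the filter of robust statistics \cite{DKKLMS}, analysed through a Schatten norm as in \cite{DKKLT}. The test is a smooth version of the graph containers of Kleitman and Winston \cite{KW}. The outer loop is a form of boosting on level sets \cite{MM,KS,HKRR}, and the last step is a leave-one-out argument \cite{HLW}.

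\subsection{Example: a survey across communities}

Consider three communities, with connection probability $2/3$ within communities and $1/3$ between them. A survey examines $n^{3/2}$ pairs, of which only $n^{1.1}$ lie within a community. We wish to find these pairs.

The slow rate allows $n^{5/4}$ errors, so it does not exclude missing all of them. An average node belongs to about $n^{0.1}$ such pairs, which is far below the fluctuation $n^{1/4}$ of its degree. Fitting the communities amounts to finding an almost proper $3$-colouring of the survey graph, which may be any graph that admits one. Our estimator nevertheless classifies all but $O(n^{1+\varepsilon})$ of the surveyed pairs correctly, in expectation. It does so without estimating the communities.

\subsection{Organisation of the paper}

Section \ref{sec:model} describes the model, and Section \ref{sec:algo} presents the algorithm and its convergence. Section \ref{sec:theory} gives the statistical guarantees. The details of the algorithm and all proofs are in Appendix \ref{sec:proofs}.

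\subsection{Notations}

\begin{itemize}
\item The letter $e$ denotes a pair $(i,j)$ with $i<j$. We write $\one_S$ for the indicator of $S$, and $x_+$, $x_-$ for positive and negative parts.
\item The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The nuclear norm is $\|\cdot\|_*$, and the Schatten $b$-norm is $\|\cdot\|_b$. The order $\preceq$ is the positive semidefinite order.
\item The set $\cB_k$ consists of the matrices $L_{ij}=Q_{z(i)z(j)}$, where $z:[n]\to[k]$ and $Q\in[0,1]^{k\times k}$ is symmetric.
\item The integer $k$ and the number $\varepsilon>0$ are fixed. Constants $C$, terms $o(1)$ and the phrase ``$n$ large'' depend only on $(k,\varepsilon)$.
\end{itemize}

\section{General model}\label{sec:model}

\paragraph{Probability of connection between inliers}
The network has $n$ nodes, and its adjacency matrix has independent entries $A_e\sim\mathrm{Bernoulli}(P_e)$. A bound $\rho\in(0,1]$ on the entries of $P$ is known. On pairs of inliers, $P$ coincides with a matrix $L^*\in\cB_k$. The communities may have any sizes.

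\paragraph{Probability of connection of outlier nodes}
On pairs that contain an outlier, $P$ has no structure. The set of outliers is unknown. We denote by $N_{\mathcal O}$ the expected number of observed pairs that contain an outlier.

\paragraph{Missing data pattern}
Each pair $e$ is observed with probability $\Pi_e\in[0,1]$, independently of the other pairs and of the network. We denote by $E$ the set of observed pairs. The matrix $\Pi$ is unknown and arbitrary, and it may depend on $P$. Taking $\Pi_e\in\{0,1\}$ gives any deterministic pattern.

\paragraph{Estimates of the first two moments}
To treat all our models together, we suppose that observing $e$ reveals two numbers $(Y_e,Z_e)$. Define the loss of predicting $v\in[0,1]$ at $e$ by
\begin{equation}\label{eq:loss}
\ell_e(v)=\E[Z_e-2vY_e+v^2]=(\E Y_e-v)^2+V_e,\qquad V_e=\E Z_e-(\E Y_e)^2 .
\end{equation}

\begin{ass}\label{ass}
The vectors $(Y_e,Z_e)$ are independent of each other and of $E$. For every $e$, we have $V_e\ge0$ and $\ell_e\le2$ on $[0,1]$. For a known $\sigma\ge1$,
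\[
|Y_e|\le\sigma^2,\qquad \E Y_e^2\le\sigma^2,\qquad |Z_e|\le\sigma^4,\qquad \E Z_e^2\le\sigma^4 .
\]
\end{ass}

\noindent For instance, two independent snapshots $A,A'$ give $Y_e=A_e/\rho$ and $Z_e=A_eA_e'/\rho^2$, with $V_e=0$ and $\sigma^2=1/\rho$.

\section{Estimation procedure}\label{sec:algo}

Set
\[
\eta=\lceil 20/\min(\varepsilon,1)\rceil^{-1},\qquad \omega=n^\eta,\qquad T=\lceil\omega^3\rceil,\qquad \tau=\omega^4\sigma^2 ,
\]
and let $b$ be the smallest odd integer at least $\log(4n)$.

The algorithm knows $E$, but it reads the data a little at a time. Each pair carries $2T(b^2+1)$ independent Bernoulli$(\omega^{-4})$ coins, one for each potential \emph{query}. A pair is \emph{alive} until it has been read. A query reads the alive pairs whose current coin $\xi_e$ equals one. It thus provides, for every pair alive before the query, the estimate
\[
\widehat\ell_e(v)=\omega^4\xi_e(Z_e-2vY_e+v^2).
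\]
Given the past, these estimates are independent and unbiased. Let $E_0\subset E$ be the set of pairs whose coins are all zero. For $n$ large, each observed pair belongs to $E_0$ with probability at least $1/2$.

Each alive pair has a \emph{state} $(v_e,w_e)$. The value $v_e\in\mathcal V=\{0,1/n,\dots,1\}$ is the current prediction. The weight $w_e\in\exp(\mathbb Z/\omega)\cap[n^{-3},3]$ is the current guess of its loss. The algorithm decreases the objective
\[
\Phi=\sum_{e\text{ alive}}\varphi_e(v_e,w_e),\qquad \varphi_e(v,w)=\ell_e(v)\log(9/w)+w .
\]
One can decrease $\Phi$ by improving the predictions, and also by finding out where they are wrong.

In each round, the pairs that share a state are split into \emph{pieces}, which are graphs with few large eigenvalues. A \emph{move} on a piece consists of a new state and of probabilities $F_e\in[0,1]$. Applying it sends each pair $e$ of the piece to the new state with probability $F_e$, independently. A \emph{weight move} changes only $w$, and a \emph{value move} changes only $v$. The \emph{score} of a move is a lower confidence bound on the expected decrease of $\Phi$. Pieces, moves and scores are defined precisely in Appendix \ref{sec:details}.

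\medskip
\noindent\textbf{Algorithm 1.} Start all pairs in the state $(0,1)$. Repeat the following round a number of times drawn uniformly from $\{T,\dots,2T-1\}$, and return $(v_e)_{e\in E_0}$.
\begin{enumerate}
\item For each state, partition the alive pairs in that state into pieces.
\item Make $b^2$ queries, and use them to set aside a set $U$ of vertices in each piece.
\item Make one more query, and use it to score the moves of each piece.
\item For each $v'\in\mathcal V$, let every piece select the best-scoring option among its weight moves, its value move to $v'$, and doing nothing (score zero). Choose the $v'$ with the largest total score, and apply the selected moves.
\end{enumerate}

\begin{thm}\label{thm:cvg}
Let Assumption \ref{ass} hold. For every set $E$ and every $L\in\cB_k$, the output of Algorithm 1 satisfies
\[
\E\Big[\sum_{e\in E_0}\ell_e(v_e)\,\Big|\,E\Big]\le48\sum_{e\in E}\ell_e(L_e)+C\sigma^2n^{1+\varepsilon}.
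\]
The running time is at most $Cn^{C_0}$, where $C_0$ is an absolute constant.
\end{thm}

To predict an arbitrary pair $e$, we add it to $E$, set all its coins to zero, run Algorithm 1, and put $\widehat L_e=v_e$. This run never asks for the data at $e$.

\section{Theoretical analysis of the estimator}\label{sec:theory}

\subsection{An oracle inequality for every sampling scheme}

Our main result, proved in Appendix \ref{sec:pmain}, is the following.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold. The estimator $\widehat L$ is computable in polynomial time, with an exponent that depends neither on $k$ nor on $\varepsilon$. For every $\Pi$,
\[
\E\sum_e\Pi_e\,\ell_e(\widehat L_e)\le96\min_{L\in\cB_k}\sum_e\Pi_e\,\ell_e(L_e)+C\sigma^2n^{1+\varepsilon}.
\]
\end{thm}

\noindent The three corollaries below are proved in Appendix \ref{sec:pcor}.

\subsection{Estimation from one snapshot}

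If $P_e\in\{q,p\}$, then $P_e^2$ is an affine function of $P_e$, and one observation suffices to estimate it without bias.

\begin{cor}\label{cor:one}
Suppose that the entries of $L^*$ lie in $\{q,p\}$ and those of $P$ lie in $[q,p]$, for unknown $0\le q\le p\le\rho$. There is a polynomial-time estimator, based on $(A_e)_{e\in E}$, such that for every $\Pi$,
\[
\E\np{\widehat L-P}\le C\big(\rho n^{1+\varepsilon}+\rho^2N_{\mathcal O}\big).
\]
\end{cor}

\noindent The two values may be arranged in any pattern. This covers assortative and disassortative planted partitions and core--periphery models, with mixed-membership nodes as outliers.

As a special case, fix any graph on $n$ nodes and any partition into $k$ clusters. Suppose that each edge reports whether its endpoints are in the same cluster, and is correct independently with probability $(1+\delta)/2$. Thresholding $\widehat L$ at $1/2$ gives the right answer on all but $Cn^{1+\varepsilon}/\delta^2$ edges, in expectation.

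\subsection{Estimation from two snapshots, and weighted networks}

\begin{cor}\label{cor:two}
Let $P$ be any symmetric matrix with entries in $[0,\rho]$, and let $A,A'$ be independent snapshots. There is a polynomial-time estimator, based on $(A_e,A'_e)_{e\in E}$, such that for every $\Pi$,
\[
\E\np{\widehat L-P}\le96\min_{L\in\cB_k}\np{L-P}+C\rho n^{1+\varepsilon}.
\]
In the model of Section \ref{sec:model}, the minimum is at most $\rho^2N_{\mathcal O}$.
\end{cor}

\noindent The estimator uses $A'$ only through the products $A_eA'_e$. It is therefore enough to measure again the pairs on which a link was reported.

\begin{cor}\label{cor:weights}
Let $P$ have entries in $[0,1]$. Suppose that the $A_e$ are independent, and either $A_e\sim\mathcal N(P_e,\sigma_0^2)$ with $\sigma_0$ known, or $A_e\sim\mathrm{Poisson}(P_e)$, in which case we put $\sigma_0=1$. There is a polynomial-time estimator, based on $(A_e)_{e\in E}$, such that for every $\Pi$,
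\[
\E\np{\widehat L-P}\le96\min_{L\in\cB_k}\np{L-P}+C(1+\sigma_0^2)n^{1+\varepsilon}.
\]
\end{cor}

The rate $\rho n^{1+\varepsilon}$ is optimal up to the factor $n^\varepsilon$. Indeed, for $k\ge2$ and $\rho\ge1/n$, the minimax risk for a fully observed block model is at least of order $\rho n$ \cite{KTV}. The obstruction already appears for two communities with $p-q$ of order $\sqrt{\rho/n}$. It persists with a second snapshot, which only doubles the Kullback--Leibler divergences.

\section{Conclusion}

For block models of fixed size whose squared entries can be estimated without bias, an arbitrary unknown design does not change the exponent of the error attainable in polynomial time. The result is theoretical. Its constants are very large, and it improves on the slow rate only when the observed degrees grow like a power of $n$. The estimator is not itself a block matrix.

Three questions are not settled here. The first is whether $n^\varepsilon$ can be replaced by a power of $\log n$. The second concerns a single binary snapshot with three or more distinct probabilities, where residuals of opposite signs can cancel. The third is the extension from block models to the general low-rank model of \cite{GKR}.

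\appendix
\section{Proofs}\label{sec:proofs}

Section \ref{sec:tools} recalls the one external result that we use, and Section \ref{sec:details} completes the description of the algorithm. Sections \ref{sec:pcvg}--\ref{sec:pcor} prove the theorems and corollaries, and Section \ref{sec:aux} proves the lemmas. We assume throughout that $n$ is large. For bounded $n$, the results hold by enlarging $C$.

\subsection{Tools}\label{sec:tools}

\begin{prp}[Matrix Bernstein inequality, \cite{Tropp}]\label{prp:bern}
Let $X_i$ be independent centred symmetric $m\times m$ matrices, with $\|X_i\|\le R$ and $\|\sum_i\E X_i^2\|\le V$. Then, for all $x>0$,
\[
\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le2m\exp\Big(-\frac{x^2/2}{V+Rx/3}\Big).
\]
\end{prp}

\noindent In particular, if $m\le4n$ and $R+\sqrt V\le Ca$, then $\|\sum_iX_i\|\le a\log^2n$ with probability at least $1-n^{-20}$. The case $m=1$ is the scalar inequality.

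\subsection{Details of the algorithm}\label{sec:details}

\paragraph{Constants}
Put
\[
c=\frac1{4k^2(1+1/\eta)^2},\quad H=\Big\lceil\frac{300}c\Big\rceil,\quad t_2=\Big\lceil\frac{64}c\Big\rceil,\quad t_1=\Big\lceil\frac{64Ht_2}c\Big\rceil,\quad t=t_1+t_2 .
\]
Choose an integer $D\ge1$ so large that $\theta=2(1-\eta)^D$ satisfies $t\theta(8D)^t\le\eta$. For $1\le r\le t+1$, let
\[
\lambda_r=n^{-\theta(8D)^{r-1}},\qquad R_r=n^\theta\lambda_r^{-2D}.
\]
Since $R_r^2\le\lambda_r^{-6D}$, summing a geometric series gives
\begin{equation}\label{eq:scales}
\lambda_r\prod_{r'<r}R_{r'}^2\le n^{-\theta}\quad(1\le r\le t+1),\qquad\text{and}\qquad\lambda_{t+1}^{-t}\le\omega .
\end{equation}

\paragraph{Pieces}
We view a pair $(i,j)$ as an edge from a left copy of $i$ to a right copy of $j$. A node may have several copies on each side. A \emph{piece} is a bipartite graph $G$ of this kind, with $\nu\le4n$ vertices and $N\ge1$ edges, together with an integer $d\le\nu$ that bounds its degrees, such that
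\begin{equation}\label{eq:piece}
2N\le\nu d\le8N,\qquad \tr M^{2D}\le n^\theta .
\end{equation}
Here $M$ is the symmetric $\nu\times\nu$ adjacency matrix divided by $d$. Its row sums are at most one, and at most $R_r$ of its eigenvalues exceed $\lambda_r$ in absolute value.

\begin{lem}\label{lem:decomp}
Any set of pairs can be partitioned in polynomial time into pieces that have at most $\omega^5n$ vertices in total.
\end{lem}
\begin{proof}See Section \ref{sec:pdecomp}.\end{proof}

A piece with $d<\tau$ does nothing. Consider a piece with $d\ge\tau$ and state $(v,w)$. Its matrix $M$ is kept fixed during the round. Write
\[
\mu_e=\ell_e(v),\qquad K=wd,\qquad h_i=\sum_{e\ni i,\ e\text{ alive}}\mu_e .
\]
The vector $h$ decreases as pairs are read. Each query gives an unbiased estimate $\widehat h$ of its current value.

\paragraph{The set $U$}
Let $J=\lceil\log_2(d/\tau)\rceil$. For $0\le j<J$, let $\Theta_j$ project onto the eigenvectors of $M$ whose eigenvalues have absolute value in $(2^{-j-1},2^{-j}]$. Let $\Theta_J$ project onto the remaining ones. Put $\beta_j=2^j\tau\log^2n$. The set $U$ is built by three rules.
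\begin{enumerate}
\item[(U1)] For each $r\le t$, consider the projector onto the eigenvalues larger than $\lambda_r$ in absolute value. Put in $U$ every vertex at which its diagonal entry exceeds $R_r\log n/\nu$.
\item[(U2)] At the first query, add every $i$ with $(M\widehat h)_i>(H-1)K$.
\item[(U3)] At each of the $b^2$ queries and for each $j<J$, form
\[
X_j=\Theta_j\diag(\widehat h\one_{U^c})\Theta_j+\beta_jI,
\]
with $U$ as it stood before the query. Add every $i$ with
\[
(\Theta_jX_j^{b-1}\Theta_j)_{ii}>\frac{\log^4n}{\nu}\tr X_j^{b-1}.
\]
\end{enumerate}
Since $b-1$ is even, $X_j^{b-1}$ is positive semidefinite. By Markov's inequality, (U1) and (U3) add at most $t\nu/\log n+b^2J\nu/\log^4n=o(\nu)$ vertices.

\paragraph{Moves and scores}
Let $\langle f,g\rangle=\sum_ef_eg_e$, where the sum runs over the edges of the piece that are alive just before the last query of the round. The \emph{gain} of a move to $(v',w')$ is $\langle F,\varphi(v,w)-\varphi(v',w')\rangle$.

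Fix an orthonormal eigenbasis of $M$. The \emph{atoms} are $\one_{U^c}$ and the non-zero vectors $\psi\one_{U^c}$, rescaled to have sup norm one, where $\psi$ is a basis vector with eigenvalue larger than $\lambda_t$ in absolute value. A \emph{test} is a function of an edge that is a product of $t$ atoms, each evaluated at either the left or the right endpoint. By \eqref{eq:scales}, there are at most $(2R_t+2)^t\le\omega$ tests.

In a weight move, $w'=w\exp(\pm1/\omega)$, provided that this lies in $[n^{-3},3]$. The function $F$ is the constant one, the indicator of the edges that meet $U$, or the positive or negative part of a test. The score is
\[
\big\langle F,\ \pm\widehat\ell(v)/\omega+w-w'\big\rangle-\tau\nu\log^2n/\omega .
\]
In a value move to $v'$, $F$ is a matrix with entries in $[0,1]$, indexed by the left and right vertices. The score is
\[
\big\langle F,\ \widehat\ell(v)-\widehat\ell(v')\big\rangle-|v-v'|\sqrt{\tau d}\,\log^2n\,\|F\|_* .
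\]
This is concave in $F$, and we maximise it to within an additive error of one.

\subsection{Proof of Theorem \ref{thm:cvg}}\label{sec:pcvg}

Round the entries of $L$ to $\mathcal V$, and let $\Gamma$ be the total loss of the rounded matrix on $E$. By \eqref{eq:loss}, $\Gamma\le2\sum_{E}\ell_e(L_e)+1$. From now on, $L$ denotes the rounded matrix. For a piece $G$ at the start of a round, set
\[
\mu(G)=\sum_{e\in G}\mu_e,\qquad\cM_G=\mu(G)+wN,\qquad\Gamma_G=\sum_{e\in G}\ell_e(L_e).
\]
Call $G$ \emph{active} if $\cM_G\ge12\Gamma_G+\omega^4\tau\nu$. Since $\cM_G\le5N\le3\nu d$, an active piece has $d\ge\tau$.

\begin{lem}\label{lem:progress}
Given the past at the start of a round, the following hold with probability at least $1-n^{-10}$.
\begin{enumerate}
\item[(i)] Every move with a non-negative score has a gain at least equal to its score.
\item[(ii)] Every active piece has a move with score at least $\cM_G/(2\omega^2)$, which is either a weight move or a value move to an entry of $L$.
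\end{enumerate}
\end{lem}
\begin{proof}See Section \ref{sec:pprogress}.\end{proof}

Each round creates at most one new value, so at most $(2T+1)\cdot4\omega\log n\le\omega^5$ states are in use. By Lemma \ref{lem:decomp}, the pieces of a round have at most $\omega^{10}n$ vertices in total.

Let $\Phi_s$ and $\cM_s=\sum_{e\text{ alive}}(\ell_e(v_e)+w_e)$ be evaluated after $s$ rounds. Then $\cM_s\le\Phi_s\le4\cM_s\log n$. The matrix $L$ has at most $k^2$ distinct entries. Hence, on the event of Lemma \ref{lem:progress}, the chosen $v'$ has total score at least
\[
\kappa\sum_{G\text{ active}}\cM_G\ \ge\ \kappa\big(\cM_s-12\Gamma-\omega^{18}\sigma^2n\big),\qquad\kappa=\frac1{2k^2\omega^2}.
\]
Applying the moves decreases $\Phi$ in expectation by their total gain, and discarding the pairs that were read can only decrease it further. Outside the event, we use $\Phi\le Cn^2\log n$. With $W=12\Gamma+\omega^{18}\sigma^2n+1$, we obtain
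\begin{equation}\label{eq:descent}
\E\Phi_{s+1}\le\E\Phi_s-\kappa(\E\cM_s-W).
\end{equation}
In particular, $\E\Phi_{s+1}\le(1-\kappa/(4\log n))\E\Phi_s+\kappa W$. Since $\kappa T\ge\omega/(2k^2)$, this gives $\E\Phi_T\le5W\log n$. Summing \eqref{eq:descent} over $T\le s<2T$, we find
\[
\frac1T\sum_{s=T}^{2T-1}\E\cM_s\le W+\frac{5W\log n}{\kappa T}\le2W .
\]
The pairs of $E_0$ are always alive, and $\omega^{18}\le n^\varepsilon$. This proves the bound.

There are at most $2T\le n$ rounds, at most $n^2$ pieces per round, and at most $n$ tests per piece. The other operations are Lemma \ref{lem:decomp}, eigendecompositions, and $n+1$ convex programs of size $O(n^2)$ per piece. This gives the running time. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pmain}

The event $\{e\in E_0\}$ has probability at least $\Pi_e/2$. It is independent of the sampling, the coins and the data of all other pairs. Therefore $\widehat L_e$ has the law of the output $v_e$ of Algorithm 1 conditioned on this event. It follows that
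\[
\Pi_e\,\E\ell_e(\widehat L_e)\le2\,\E\big[\one_{\{e\in E_0\}}\ell_e(v_e)\big].
\]
We sum over $e$ and apply Theorem \ref{thm:cvg}. Computing $\widehat L$ takes fewer than $n^2$ runs. \qed

\subsection{Proof of the corollaries}\label{sec:pcor}

We extend $L^*$ to all pairs by placing the outliers in an arbitrary community.

\paragraph{Corollary \ref{cor:one}}
For $q'<p'$ in the grid $\{j\rho/n^2:0\le j\le n^2\}$, run Algorithm 1 with
\[
Y_e=Z_e=\frac{A_e-q'}{p'-q'},\qquad\sigma^2=\frac{2\rho}{(p'-q')^2},
\]
and form the candidate $f_e=q'+(p'-q')v_e\in[0,\rho]$. All runs use the same coins, and thus have the same set $E_0$.

One of the grid pairs satisfies $q'\le q\le p\le p'$, with both endpoints within $\rho/n^2$ of the true ones. For this pair $x_e=\E Y_e\in[0,1]$, so $V_e=x_e(1-x_e)\ge0$ and Assumption \ref{ass} holds. Moreover, $\ell_e(v)=|x_e-v|$ for $v\in\{0,1\}$. Apply Theorem \ref{thm:cvg} to the zero--one matrix that corresponds to $L^*$, and multiply by $(p'-q')^2$. This candidate satisfies
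\[
\E\sum_{e\in E_0}(f_e-P_e)^2\le C(\rho n^{1+\varepsilon}+\rho^2N_{\mathcal O}).
\]

To select a candidate, read each pair of $E_0$ with probability $1/2$, and minimise $\sum(A_e-f_e)^2$ over the pairs read. The variable $(A_e-f_e)^2-(A_e-P_e)^2$ has mean $(f_e-P_e)^2$, absolute value at most $2\rho$, and second moment at most $5\rho(f_e-P_e)^2$. Let $S(f)=\sum_{E_0}(f_e-P_e)^2$. By Bernstein's inequality, with probability at least $1-n^{-2}$, the sum of these variables over the pairs read is within $S(f)/4+C\rho\log n$ of $S(f)/2$, for all candidates. The selected candidate then has $S\le3\min_fS(f)+C\rho\log n$. On the complementary event, $S\le\rho^2n^2$. We conclude as in Section \ref{sec:pmain}, now with $\Pi_e/4$ in place of $\Pi_e/2$.

\paragraph{Corollary \ref{cor:two}}
Apply Theorem \ref{thm:main} with $Y_e=A_e/\rho$, $Z_e=A_eA_e'/\rho^2$ and $\sigma^2=1/\rho$, and multiply the output by $\rho$. Clipping a block matrix at $\rho$ does not increase its distance to $P$, so the minimum can be taken over all of $\cB_k$.

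\paragraph{Corollary \ref{cor:weights}}
We may assume that $\sigma_0^2\le n$, as the bound is otherwise trivial. Let $a=(1+\sigma_0)\log n$ and $Y_e=A_e\one_{\{|A_e|\le a\}}$. Take $Z_e=Y_e^2-\sigma_0^2+n^{-3}$ in the Gaussian case, and $Z_e=Y_e^2-Y_e+n^{-3}$ in the Poisson case. Truncation changes the first two moments by at most $n^{-5}$. Hence $V_e\ge0$ and $|\ell_e(v)-(P_e-v)^2|\le2n^{-3}$. Apply Theorem \ref{thm:main} with $\sigma=2a$, and with $\varepsilon/2$ in place of $\varepsilon$. \qed

\subsection{Proof of auxiliary Lemmas}\label{sec:aux}

\subsubsection{Proof of Lemma \ref{lem:decomp}}\label{sec:pdecomp}

Take a bipartite graph with $N\ge1$ edges and $\nu_0\le2n$ vertices, none of them isolated. Put $d=\lceil2N/\nu_0\rceil\le4N/\nu_0\le\nu_0$. Split each vertex $i$ into $\lceil\deg(i)/d\rceil$ copies of degree at most $d$. The new graph has $\nu_0\le\nu\le2\nu_0$ vertices, so $\nu d\le8N$. If $\tr M^{2D}\le n^\theta$, it is a piece. Otherwise, we find a much smaller subgraph that is almost as dense.

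The sequence $W_s=\tr M^{2s}$ is non-increasing, with $W_0\le4n$ and $W_D>n^\theta\ge(4n)^{(1-\eta)^D}$. So there is $s<D$ with $W_{s+1}\ge W_s^{1-\eta}$. Write $W=W_s>n^\theta$ and $\alpha=W^{-\eta}/4$. By averaging, some column $z$ of $M^s$ satisfies
\[
\|Mz\|^2\ge2\alpha(\|z\|^2+W/\nu).
\]
The vector $x=z+Mz$ is non-negative, its entries sum to at most $2$, and $\|x\|\le2\|z\|$. Thus
\[
x^\top Mx\ge2\|Mz\|^2\ge\alpha\|x\|^2+4a,\qquad a=\alpha W/\nu .
\]
Let $y=(x-a)_+$. It has at most $2/a$ non-zero entries. Also $x^\top Mx-y^\top My=(x-y)^\top M(x+y)\le4a$. Hence $y\ne0$ and $y^\top My\ge\alpha\|y\|^2$. By the Cauchy--Schwarz inequality,
\[
\sum_{i,j}M_{ij}\min(y_i,y_j)^2\ge\frac{(y^\top My)^2}{\sum_{i,j}M_{ij}\max(y_i,y_j)^2}\ge\frac{\alpha^2}2\|y\|^2 .
\]
Write both sides as integrals over the level sets $\{i:y_i^2>u\}$. It follows that some non-empty level set $S$ spans $N'\ge d\alpha^2|S|/4$ edges. Since $W>n^\theta$ is large and $\eta\le1/20$,
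\[
|S|\le16\nu_0W^{\eta-1}\le\nu_0W^{-3/4},\qquad\frac{N'}{|S|}\ge\frac N{\nu_0}W^{-3\eta}.
\]
Therefore $N'/|S|^{1+4\eta}\ge N/\nu_0^{1+4\eta}$.

We repeat this step on the subgraph induced by $S$, after dropping its isolated vertices. The number of vertices decreases, so we reach a piece. If we started from $N_0$ pairs, this piece has $\nu\le2(2n)^{1+4\eta}N/N_0$. Remove its edges and start again with the remaining pairs. The ratios $N/N_0$ sum to at most $1+\log(n^2)$, so the total number of vertices is at most $\omega^5n$. \qed

\subsubsection{Concentration, and control of the small eigenvalues}

\begin{lem}\label{lem:conc}
Given the past at the start of a round, the following hold with probability at least $1-n^{-15}$, for all pieces with $d\ge\tau$.
\begin{enumerate}
\item[(a)] At the first query, $|(M\widehat h-Mh)_i|\le\tau\log^2n$ for all $i$.
\item[(b)] At each use of (U3), $\|\Theta_j\diag((\widehat h-h)\one_{U^c})\Theta_j\|\le\beta_j$.
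\item[(c)] At the last query, $|\langle F,\widehat\ell(v)-\mu\rangle|\le\tau\nu\log^2n$ for all weight moves.
\item[(d)] At the last query, for all $v'\in\mathcal V$ and all matrices $F$, the quantity $\langle F,\widehat\ell(v)-\widehat\ell(v')\rangle$ is within $|v-v'|\sqrt{\tau d}\log^2n\|F\|_*$ of $\langle F,\ell(v)-\ell(v')\rangle$.
\end{enumerate}
\end{lem}

\begin{proof}
We apply Proposition \ref{prp:bern} conditionally on everything that precedes the query, and take a union bound over at most $n^4$ events. By Assumption \ref{ass}, $|\widehat\ell_e(v)|\le4\tau^2$ and $\E\widehat\ell_e(v)^2\le16\tau^2$.

(a) The coefficients of the $\widehat\ell_e(v)$ in $(M\widehat h)_i$ lie in $[0,1/d]$ and sum to at most $d$. Hence $R\le C\tau^2/d\le C\tau$ and $V\le C\tau^2$.

(b) We have $(\Theta_j)_{ii}\le4^{j+1}(M^2)_{ii}\le4^{j+1}/d$. The coefficient of $\widehat\ell_e(v)$ is $\Theta_j\diag(\one_{e\setminus U})\Theta_j$. These matrices are positive semidefinite, have norm at most $8\cdot4^j/d$, and sum to at most $dI$. Hence $V\le C4^j\tau^2$. Since $2^j\le d/\tau$ for $j<J$, we also have $R\le C4^j\tau^2/d\le C2^j\tau$.

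(c) Here $V\le C\tau^2N\le C\tau^2\nu^2$, and $R\le C\tau^2\le C\tau\nu$.

(d) The difference $\widehat\ell_e(v)-\widehat\ell_e(v')=\omega^4\xi_e(v'-v)(2Y_e-v-v')$ does not involve $Z_e$. It is bounded by $4|v-v'|\tau$, and its second moment is at most $16|v-v'|^2\tau$. The symmetric matrix of centred differences therefore has $R+\sqrt V\le C|v-v'|\sqrt{\tau d}$. We conclude by duality between the operator and nuclear norms.
\end{proof}

The next lemma shows that, outside $U$, the small eigenvalues of $M$ are negligible, even when $h$ is concentrated on very few vertices. Write $M=M_{>\lambda}+M_{\le\lambda}$, according to the absolute values of the eigenvalues.

\begin{lem}\label{lem:filter}
Suppose that the event of Lemma \ref{lem:conc} holds, that $\mu(G)\le2wN$, and that $K\ge\omega^4\tau/2$. Let $h$ and $U$ be taken after the $b^2$ queries, and put $m=1+h\one_{U^c}/K$. Then $|U|\le c\nu/64$, and $Mh\le HK$ outside $U$. Moreover, for every vector $z$ with $|z_i|\le m_i$ and every $r\le t$,
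\begin{equation}\label{eq:smooth}
\sum_im_i\,|(M_{\le\lambda_r}z)_i|\le C\lambda_r\nu\log^5n,\qquad\|Mz\|^2\le C\nu\log^4n .
\end{equation}
\end{lem}

\begin{proof}
Throughout the round, $\sum_ih_i\le4wN\le2K\nu$. By (a), a vertex added by (U2) had $(Mh)_i>(H-2)K$. There are at most $2\nu/(H-2)\le c\nu/128$ such vertices, which gives the bound on $|U|$. Every other vertex had $(Mh)_i\le HK$, and $h$ only decreases.

Fix $j<J$. Let $B$ and $B'$ be the values of $\Theta_j\diag(h\one_{U^c})\Theta_j$ before and after one query and its update of $U$. By (b), $0\preceq B'\preceq B\preceq X_j\preceq B+2\beta_jI$. For a unit eigenvector $\psi$ of $B'$, Jensen's inequality gives $\psi^\top X_j^{b-1}\psi\ge(\psi^\top B'\psi)^{b-1}$. Using (U3), H\"older's inequality and $\nu^{1/b}\le3$, we get
\[
\|B'\|_b^b\le\tr(B'X_j^{b-1})=\sum_{i\notin U}h_i(\Theta_jX_j^{b-1}\Theta_j)_{ii}\le2K\log^4n\,\tr X_j^{b-1}\le6K\log^4n\,\|X_j\|_b^{b-1}.
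\]
By the inequality of arithmetic and geometric means,
\[
\|B'\|_b\le\Big(1-\frac1b\Big)\big(\|B\|_b+6\beta_j\big)+\frac{6K\log^4n}b .
\]
Initially $\|B\|_b\le\tr B\le2K\nu$, and $(1-1/b)^{b^2}\le1/\nu$. After $b^2$ steps we therefore have
\[
\|\Theta_j\diag(h\one_{U^c})\Theta_j\|\le C(K+2^j\tau)\log^4n .
\]
This also holds for $j=J$, because $h_i\le2d\le2^{J+1}\tau$.

If $|z|\le m$, then $z=\diag(m)^{1/2}\tilde z$ with $\|\tilde z\|^2\le\sum_im_i\le3\nu$. Hence
\[
\|\Theta_jz\|^2\le3\nu\,\|\Theta_j\diag(m)\Theta_j\|\le C\nu(1+2^j\tau/K)\log^4n .
\]
Summing with weights $4^{-j}$ gives the second bound in \eqref{eq:smooth}. For any $z'$ with $|z'|\le m$,
\[
|z'^\top M_{\le\lambda_r}z|\le\sum_{j=0}^J\min(\lambda_r,2^{-j})\|\Theta_jz\|\|\Theta_jz'\|\le C\nu(\lambda_r+\tau/K)\log^5n .
\]
By \eqref{eq:scales}, $\tau/K\le1/\omega\le\lambda_r$. Maximising over $z'$ gives the first bound.
\end{proof}

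\subsubsection{Proof of Lemma \ref{lem:progress}}\label{sec:pprogress}

We work on the event of Lemma \ref{lem:conc}. Part (i) follows from (c), (d) and $\log(9/w)\ge1$.

For part (ii), fix an active piece. Each edge is read during the first $b^2$ queries independently, with probability $o(1)$. Thus, for any edge masses in $[0,2]$ fixed at the start of the round, Bernstein's inequality gives, with probability at least $1-n^{-20}$,
\begin{equation}\label{eq:survive}
\text{mass of the edges read}\le\tfrac1{100}\,(\text{total mass})+\log^2n .
\end{equation}
We use this for at most four choices of masses per piece, and we include these events in our event.

\paragraph{A sufficient condition for a weight move}
Suppose that one of the functions $F$ allowed in weight moves satisfies
\begin{equation}\label{eq:goal}
|\langle F,\mu-w\rangle|\ge2\cM_G/\omega .
\end{equation}
Choose the sign of the move to be that of $\langle F,\mu-w\rangle$. The new weight lies in $[n^{-3},3]$: a positive sign forces $w<2$, and a negative sign forces $wN\ge1$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, the gain is at least $(2\cM_G-wN)/\omega^2\ge\cM_G/\omega^2$. By (c) and $\cM_G\ge\omega^4\tau\nu$, the score is at least $\cM_G/(2\omega^2)$.

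If $\mu(G)\notin[wN/2,2wN]$, then $|\mu(G)-wN|\ge\cM_G/3$. By \eqref{eq:survive}, the function $F=1$ satisfies \eqref{eq:goal}. We may therefore assume that $wN/2\le\mu(G)\le2wN$. Then
\begin{equation}\label{eq:sizes}
\cM_G\le3\min(wN,\mu(G)),\qquad K\ge\omega^4\tau/2,\qquad K\nu\le8wN .
\end{equation}

\paragraph{A rectangle that carries a constant share of the loss}
By \eqref{eq:loss} and $V_e\ge0$,
\begin{equation}\label{eq:triangle}
(L_e-v)^2\le2\mu_e+2\ell_e(L_e),\qquad\mu_e\le2(L_e-v)^2+2\ell_e(L_e).
\end{equation}
Each vertex inherits the community of its node in $L$. This splits the edges of $G$ into at most $k^2$ blocks. Within each block, group the vertices of each side by their degree in that block, using the intervals $[\omega^a,\omega^{a+1})$ for $a=0,\dots,1/\eta$. This splits the edges into at most $1/(4c)$ rectangles. As the piece is active, \eqref{eq:sizes} gives $\mu(G)-2\Gamma_G\ge\mu(G)/2\ge wN/4$. So there is a rectangle $\cR$, consisting of all edges between a left set $S_1$ and a right set $S_2$, with
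\begin{equation}\label{eq:rect}
\sum_{e\in\cR}\big(\mu_e-2\ell_e(L_e)\big)\ge cwN .
\end{equation}
Let $v'$ be the value of $L$ on the block that contains $\cR$, let $N'$ be the number of edges of this block, and put $\delta=|v'-v|$. For $a=1,2$, let $[\Delta_a,\omega\Delta_a)$ be the interval that defines $S_a$. By \eqref{eq:triangle},
\begin{equation}\label{eq:block}
\delta^2N'\le2\mu(G)+2\Gamma_G\le5wN,\qquad|S_a|\le N'/\Delta_a .
\end{equation}

\paragraph{Case 1: $\delta^2\Delta_1\Delta_2\ge\omega\tau d$}
Consider the value move to $v'$ with $F=\one_{S_1\times S_2}$. By \eqref{eq:rect}, and \eqref{eq:survive} applied to $\mu\one_\cR$, we have $\langle F,\ell(v)-\ell(v')\rangle\ge cwN/2$. By \eqref{eq:block}, the penalty in the score is at most
\[
\delta\sqrt{\tau d}\,\log^2n\,\frac{N'}{\sqrt{\Delta_1\Delta_2}}\le\frac{\delta^2N'\log^2n}{\sqrt\omega}=o(wN).
\]
By (d), the optimised score is at least $cwN/4\ge\cM_G/(2\omega^2)$.

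\paragraph{Case 2: $\delta^2\Delta_1\Delta_2<\omega\tau d$}
We prove \eqref{eq:goal}. Put $\tilde\mu_e=(\mu_e-2\ell_e(L_e))_+\one_\cR(e)$. By \eqref{eq:triangle}, $\tilde\mu_e\le\min(\mu_e,2\delta^2)$. By \eqref{eq:survive} and \eqref{eq:rect}, the alive edges have $\tilde\mu$-mass at least $3cwN/4$.

Suppose that the alive edges that meet $U$ have $\tilde\mu$-mass at least $cwN/4$. By Lemma \ref{lem:filter}, the indicator $F$ of the edges that meet $U$ satisfies $\langle F,\mu-w\rangle\ge cwN/4-K|U|\ge cwN/8$, which implies \eqref{eq:goal}. We may therefore assume that the set $\cR'$ of alive edges of $\cR$ that avoid $U$ has $\tilde\mu$-mass at least $cwN/2$.

\emph{Step 1: a function that is large on $\cR'$ and small on most edges.}
Let $x$ and $y$ be the restrictions to $S_1$ and $S_2$ of the vector $i\mapsto K^{-1}\sum_{e\in\cR',\,e\ni i}\tilde\mu_e$, extended by zero. Both are bounded by $h\one_{U^c}/K$. They are also bounded by $2\delta^2\omega\Delta_1/K$ and $2\delta^2\omega\Delta_2/K$, respectively. Put $g=My$. By the assumption of this case, \eqref{eq:sizes} and \eqref{eq:block},
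\begin{equation}\label{eq:indep}
Kx^\top g\le\frac{N'}d\cdot\frac{4\delta^4\omega^2\Delta_1\Delta_2}K\le\frac{20\,wN\omega^3\tau}K=o(wN).
\end{equation}
By Lemma \ref{lem:filter}, $0\le g\le H$ outside $U$. Let $\phi_i=(1-g_i/H)^{t_1}$ for left vertices $i\notin U$, and $\phi_i=0$ for all other vertices. Let $u=M\phi$, whose entries lie in $[0,1]$. For an edge $e$ with left endpoint $i$ and right endpoint $j$, define
\[
f_e=\phi_i\,(1-u_j)^{t_2}\,\one_{\{j\notin U\}}\in[0,1].
\]
We use twice the inequality $a(1-a)^s\le1/s$, valid for $a\in[0,1]$. First,
\[
\langle f,w\rangle\le wd\sum_ju_j(1-u_j)^{t_2}\le K\nu/t_2\le cwN/8 .
\]
Second, $y^\top u=g^\top\phi\le\nu H/t_1$, so that $t_2Ky^\top u\le cwN/8$.

Since $\mu\ge0$, the edges outside $\cR'$ contribute non-negatively to $\langle f,\mu\rangle$. On $\cR'$ we have $f_e\ge1-t_1g_i-t_2u_j$. Hence
\[
\langle f,\mu\rangle\ge\sum_{e\in\cR'}\tilde\mu_ef_e\ge cwN/2-t_1Kx^\top g-t_2Ky^\top u .
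\]
Together with \eqref{eq:indep}, these bounds give
\begin{equation}\label{eq:witness}
\langle f,\mu-w\rangle\ge cwN/5 .
\end{equation}

\emph{Step 2: approximation of this function by tests.}
The function $f$ is a product of $t$ factors $f_1,\dots,f_t$ with values in $[0,1]$. Each factor is evaluated at one endpoint, and has the form $f_r=(1-Mz_r)\one_{U^c}$ with $z_r\in\{y/H,\phi\}$. In particular, $|z_r|\le m$. We approximate the factors with increasing precision, by
\[
\bar f_r=(1-M_{>\lambda_r}z_r)\one_{U^c}.
\]
The vector $M_{>\lambda_r}z_r$ is a combination of at most $R_r$ basis vectors, with coefficients of $\ell_1$ norm at most $\sqrt{R_r}\,\|Mz_r\|$. By (U1), each of these basis vectors is bounded by $\sqrt{R_r\log n/\nu}$ outside $U$. By \eqref{eq:smooth}, $\bar f_r$ is thus a combination of atoms with coefficients of $\ell_1$ norm at most $1+CR_r\log^3n\le R_r^2$. In particular, $|\bar f_r|\le R_r^2$.

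Let $\bar f=\prod_r\bar f_r$. Replacing the factors one at a time, in increasing order of $r$, gives
\[
|f-\bar f|\le\sum_{r=1}^t|f_r-\bar f_r|\prod_{r'<r}R_{r'}^2 .
\]
At a vertex $i\notin U$, the sum of $\mu_e+w$ over the alive edges is at most $Km_i$. By \eqref{eq:smooth} and \eqref{eq:scales},
\[
\langle|f-\bar f|,\mu+w\rangle\le CK\nu\log^5n\sum_{r=1}^t\lambda_r\prod_{r'<r}R_{r'}^2\le CwNn^{-\theta}\log^5n=o(wN).
\]
So \eqref{eq:witness} yields $\langle\bar f,\mu-w\rangle\ge cwN/6$. By \eqref{eq:scales}, $\bar f$ is a combination of tests with coefficients of $\ell_1$ norm at most $\prod_{r\le t}R_r^2\le\omega n^{-\theta}$. Therefore some test $\chi$ satisfies
\[
|\langle\chi,\mu-w\rangle|\ge\frac{c\,n^\theta wN}{6\omega}\ge\frac{4\cM_G}\omega .
\]
Then $\chi_+$ or $\chi_-$ satisfies \eqref{eq:goal}, which completes the proof. \qed

\end{document}
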